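\documentclass[preprint,10pt]{elsarticle}
\biboptions{numbers,sort&compress}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\T}{{\intercal}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Sharp Asymptotics for the Number of Shifted Solves in\\ Inverse Space-Dependent Source Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cost of recovering a space-dependent source from noisy final data is dominated by shifted elliptic solves. We determine how many are needed. We consider the heat or subdiffusion equation of order $0<\gamma\le1$ with a self-adjoint positive definite spatial operator, zero initial value and source $q(t)f$, where $q>0$ is known and $f$ has smoothness $p>0$. We admit all deterministic, possibly adaptive algorithms that use the spatial operator as a black box. At noise level $\delta\to0$, reaching the optimal error order $e^{-L}=\delta^{p/(p+2)}$ for the worst $q$ in a ball of $C^s$ takes $(2\gamma+o(1))L^2/[\pi^2(2-\gamma)(2s+\gamma p)]$ solves. For almost every positive path $q$ of a Mat\'ern process of smoothness $s$, it takes half as many. Both counts are attained by a direct parallel-in-time quasi-boundary value method whose solves are mutually independent. We also bound the amplification of solver errors for most values of the free parameter of the method. This bound holds for every time discretization with a nonnegative transfer function and does not involve an eigenvector matrix.
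\end{abstract}

\begin{keyword}
inverse source problem \sep quasi-boundary value method \sep parallel-in-time \sep complexity \sep rational approximation \sep Hankel operator
\end{keyword}
\end{frontmatter}

\section{Introduction}
Let $0<\gamma\le1$ and $\lambda_*>0$, and let $A$ be a self-adjoint operator on a real Hilbert space with spectrum in $\Sigma=[\lambda_*,\infty)$. The main examples are the Dirichlet operator $-\Delta$ on a bounded domain and its symmetric discretizations. We study the inverse source problem (ISP) of finding $f$ in
\begin{equation}\label{state}
\partial_t^\gamma u+Au=q(t)f\quad(0<t<1),\qquad u(0)=0,\qquad u(1)=g.
\end{equation}
Here $\partial_t^\gamma$ is the Caputo derivative, so that $\gamma=1$ gives the heat equation, and $q\in C[0,1]$ is known and satisfies $q\ge q_0>0$. The measurement $g_\delta$ and the source obey
\begin{equation}\label{prior}
\|g_\delta-g\|\le\delta,\qquad \|A^{p/2}f\|\le1,
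\end{equation}
for given $\delta,p>0$. The final time and the a priori bound have been scaled to one. A known nonzero initial value can be removed by one forward computation, which we do not count. The best possible order of the worst-case error under \eqref{prior} is $\delta^{p/(p+2)}$ \cite{EHN}, and we write
\[
L=\frac{p}{p+2}\ln\frac1\delta,\qquad\text{so that}\qquad \delta^{p/(p+2)}=e^{-L}.
\]

The quasi-boundary value method (QBVM) regularizes \eqref{state} by adding a small multiple of $f$ or $Af$ to the final condition \cite{YFL,WW}. Its discretization couples all time levels. Jiang, Liu and Wang \cite{JLW} designed a parameterized version that can be decoupled by diagonalization in time \cite{MR,Liu}, so that $n$ backward Euler steps become $n+1$ independent shifted elliptic systems. They analyzed this parallel-in-time (PinT) solver for $\gamma=1$, $q\equiv1$ and one value of a free parameter $\alpha$. Their error bound has the optimal order when $p\le2$ and $n$ is at least of order $\delta^{-2/(p+2)}$, and it stays at $\delta^{1/2}$ for larger $p$. They left variable $q$ and $\gamma<1$ open. For fractional problems, the fast QBVM solvers known to us are preconditioned iterations \cite{KNW,IS}.

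For forward problems it is well known that contour quadrature and rational approximation need far fewer solves than time stepping \cite{SST,TWS}, and Laplace transforms have also been used for the backward heat problem \cite{LS}. The exact rate of rational approximation is known for the exponential \cite{GR} and for the related $\varphi$-functions \cite{Sch}, and it has been studied numerically for Mittag-Leffler functions \cite{McL}. These results concern particular special functions. Lower bounds that cover all algorithms are available for linear equations accessed through matrix-vector products \cite{Nem,DEM}. We know of no lower bound on the number of elliptic solves for \eqref{state}, and of no result on whether sequential algorithms can be cheaper than parallel ones.

In this paper we answer both questions for deterministic algorithms that access $A$ only through shifted solves and products. Put
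\begin{equation}\label{Theta}
\Theta_s=\frac{2\gamma}{\pi^2(2-\gamma)(2s+\gamma p)},\qquad s\ge0.
\end{equation}
Our main result, Theorem \ref{main}, shows that the least number of solves that guarantees the optimal error order is, as $\delta\to0$,
\[
\begin{array}{ll}
(\Theta_s+o(1))L^2&\text{for the worst $q\ge q_0$ in a ball of $C^s[0,1]$},\\[3pt]
(\tfrac12\Theta_s+o(1))L^2&\text{for almost every positive path $q$ of a Mat\'ern process of smoothness $s>0$}.
\end{array}
\]
Both counts are attained, for every $p>0$, by a QBVM that performs all its solves in one parallel round. Moreover, for each individual $q$, any algorithm with $N$ solves can be replaced by this QBVM with $N+O(1)$ solves, at the price of a factor $O(\sqrt N)$ in the error (Theorem \ref{thmlow}). For $\gamma=1$ and $q\equiv1$, this comparison and the theorem of \cite{GR} give the count $(1+o(1))L/\ln 9.289\ldots$. Finally, Theorem \ref{thmstab} controls the effect of solver errors on the computed source for most $\alpha$. It also applies to the scheme of \cite{JLW} with variable $q$, and to its fractional analogue on any time grid.

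Several tools are borrowed. The use of Hankel operators to gain a factor two in rational approximation is due to Parfenov and Prokhorov \cite{Par,Pro}; see \cite{Rak} for a survey. Here it is carried out for sets that meet at infinity, with exponentially clustered points in the manner of Newman \cite{New} and with the tapering discussed in \cite{TNW}. The rotation argument of Lemma \ref{lem-oracle} adapts that of \cite{Nem}. Koebe's theorem was applied to inverse branches of polynomials by Smale \cite{Sma}, and improving a diagonalization by a generic perturbation is an idea of Davies \cite{Dav}.

Section 2 presents the method and the cost model. Section 3 treats the stability of the solver. Section 4 proves convergence and compares the method with arbitrary algorithms. Section 5 finds the rate of rational approximation of the forward map, and Section 6 derives the main theorem. Section 7 concludes.

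\section{A rational quasi-boundary value method and its PinT implementation}
Throughout, $c$ and $C$ denote positive constants that may depend on the fixed parameters, but not on $\delta$, $L$, $A$ or the degrees of rational functions.

\subsection{The forward map and its regularization}
Let $E_{\gamma,b}(z)=\sum_{k\ge0}z^k/\Gamma(\gamma k+b)$ and $K(y)=yE_{\gamma,\gamma}(-y)$. Duhamel's formula gives
\begin{equation}\label{Psi}
g=A^{-1}\Psi_q(A)f,\qquad \Psi_q(z)=\int_0^1K(zt^\gamma)\,q(1-t)\,\frac{dt}{t}.
\end{equation}
The function $\Psi_q$ is entire and depends linearly on $q$. We use the following standard facts \cite{Pod,GKMR}. First, $K\ge0$ on $[0,\infty)$, and $\Psi_{t^j}(z)=1-j!\,E_{\gamma,j+1}(-z)$ for $j=0,1,\dots$. Since $E_{\gamma,1}(-z)$ decreases from $1$ to $0$ on $[0,\infty)$, we get
\begin{equation}\label{psi0}
0<\psi_0:=q_0\bigl(1-E_{\gamma,1}(-\lambda_*)\bigr)\le\Psi_q(z)\le\max q,\qquad z\in\Sigma.
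\end{equation}
Second, for $0<d<d_\gamma:=\pi(1-\gamma/2)$ and every $J\ge1$,
\begin{equation}\label{asym}
E_{\gamma,b}(-y)=-\sum_{k=1}^J\frac{(-y)^{-k}}{\Gamma(b-\gamma k)}+O(|y|^{-J-1}),\qquad y\to\infty,\quad|\arg y|\le d.
\end{equation}
Third, the Mellin transform of $E_{\gamma,\gamma}(-y)$ is $\Gamma(w)\Gamma(1-w)/\Gamma(\gamma-\gamma w)$ for $0<\operatorname{Re}w<2$. Hence
\begin{equation}\label{mellin}
\int_0^\infty K(zt^\gamma)\,t^{-i\gamma\xi}\,\frac{dt}{t}=\frac{z^{i\xi}}{\mathcal M(\xi)},\qquad
\mathcal M(\xi)=\Gamma(1+i\gamma\xi)\frac{\sinh\pi\xi}{\pi\xi},\qquad z>0,\ \xi\in\IR.
\end{equation}

Let $\mathcal R_n$ be the set of real rational functions of degree at most $n$, that is, of quotients of real polynomials of degree at most $n$. Define
\[
\|h\|_*=\sup_{z\in\Sigma}z^{-p/2}|h(z)|,\qquad \rho_n(h)=\inf_{S\in\mathcal R_n}\|h-S\|_*.
\]
The numbers $\rho_n(h)$ are nonincreasing in $n$ and absolutely homogeneous in $h$, and they satisfy
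\begin{equation}\label{subadd}
\rho_{n+n'}(h+h')\le\rho_n(h)+\rho_{n'}(h').
\end{equation}

Put $m=\max\{2,\lceil p/2\rceil\}$. Given an approximation $S\in\mathcal R_n$ of $\Psi_q$ and parameters $\alpha\ge0$, $\beta>0$, the \emph{rational QBVM} defines $f^\delta$ by
\begin{equation}\label{method}
F(A)f^\delta=g_\delta,\qquad F(z)=\frac{S(z)}{z}+\beta\bigl(\alpha+z^{m-1}\bigr).
\end{equation}
This is a discrete form of the final condition $u(1)+\beta(\alpha f+A^{m-1}f)=g_\delta$.

Time stepping is a special case. Consider a scheme $(B_0\otimes I+I\otimes A)\bm u=\bm q\otimes f$ whose last block approximates $u(1)$. It replaces $\Psi_q(z)/z$ by the transfer function
\begin{equation}\label{transfer}
S(z)/z=\bm e_n^\T(B_0+zI)^{-1}\bm q .
\end{equation}
With the backward Euler matrix $B_0$ and $m=2$, \eqref{method} is the method of \cite{JLW}. We shall instead take $S$ to be a nearly best approximation in the norm $\|\cdot\|_*$.

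\subsection{A direct solver with one parallel round}
Suppose that $F(\infty)=\infty$ and that the zeros $z_1,\dots,z_N$ of $F$ are simple and lie outside $\Sigma$. Then $N=\deg F\le n+m$, and partial fractions give
\begin{equation}\label{solver}
f^\delta=\sum_{j=1}^N\frac{v_j}{F'(z_j)},\qquad (A-z_jI)v_j=g_\delta,\quad j=1,\dots,N.
\end{equation}
The $N$ systems are independent. The scalars $z_j$ and $F'(z_j)$ do not depend on $A$ or $g_\delta$, and we assume that they have been computed accurately in advance. If every $v_j$ is computed with a relative error or a relative residual at most $\mathrm{tol}$, then $f^\delta$ changes by at most $\mathrm{tol}\cdot\mathcal A(F)\|g_\delta\|$, where
\begin{equation}\label{amp}
\mathcal A(F)=\sum_{j=1}^N\frac{1}{|F'(z_j)|\,\dist(z_j,\Sigma)}.
\end{equation}

\subsection{The cost model}\label{model}
An \emph{algorithm} receives $\gamma,p,\lambda_*,\delta,q$ and the vector $g_\delta$. It accesses the real symmetric matrix $A$ only through the following queries:
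\begin{itemize}
\item a product $Av$ or a solve $(A-\zeta I)^{-1}v$ with real $v$ and $\zeta$, at cost one;
\item a solve $(A-\zeta I)^{-1}v$ with complex $v$ and nonreal $\zeta$, at cost two, since it also solves the conjugate system.
\end{itemize}
A singular system returns an error message. Each query may depend in any deterministic way on the earlier answers, and all other computation is exact and free. The \emph{cost} and the \emph{error} of an algorithm are its worst-case values over all sizes of $A$, all symmetric $A$ with spectrum in $\Sigma$, and all $f,g_\delta$ satisfying \eqref{prior} and \eqref{Psi}. Thus \eqref{solver} has cost $N$.

\section{The stability of the direct solver}
The analysis in \cite{JLW} controls roundoff through the eigenvectors of the time matrix. We estimate \eqref{amp} directly, by following the zeros of $F$ as the free parameter varies.

In this section $F_0$ is any real rational function of degree $N\ge1$ such that
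\begin{equation}\label{F0}
F_0(\infty)=\infty,\qquad F_0(z)\in[a_0,+\infty]\quad\text{for }z\in\Sigma,
\end{equation}
with some $a_0>0$. The derivative $F_0'$ has at most $2N-2$ zeros $\zeta_i\in\IC$, which we list with multiplicity. Put $b_i=-F_0(\zeta_i)$.

\begin{lemma}\label{lem-koebe}
If $a\ge0$ differs from every $b_i$, then $F_0+a$ has $N$ simple zeros, all in $\IC\setminus\Sigma$, and
\[
\mathcal A(F_0+a)\le\frac{4N}{a_0}+8\sum_i\frac1{|a-b_i|}.
\]
\end{lemma}
\begin{proof}
The claim on the zeros follows from \eqref{F0} and the definition of $b_i$. Let $Z_j$ be the local holomorphic solution of $F_0(Z_j(b))=-b$ with $Z_j(a)=z_j$. Let $r_j\le a_0$ be the largest radius such that $Z_j$ extends holomorphically to the disc $|b-a|<r_j$. On this disc $Z_j$ is injective. It also omits $\Sigma$, because $\operatorname{Re}b>-a_0$ there. Since $Z_j'(a)=-1/F_0'(z_j)$, Koebe's one-quarter theorem gives
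\[
\frac1{|F_0'(z_j)|\dist(z_j,\Sigma)}\le\frac4{r_j}.
\]

At each boundary point $b$ of the disc, $Z_j$ has a limit $\zeta$, since its cluster set is connected and lies in the finite set $F_0^{-1}(-b)\subset\IC$. If $F_0'(\zeta)\ne0$, then $Z_j$ continues across $b$. Therefore, if $r_j<a_0$, we can assign to $j$ a zero $\zeta$ of $F_0'$ that is such a limit, and then $r_j=|a+F_0(\zeta)|$.

Two different branches never agree at a point of their common disc, because $F_0$ is locally injective at their values. A zero of $F_0'$ of multiplicity $k$ has a neighborhood on which $F_0$ is at most $(k+1)$-to-one. It is therefore assigned to at most $k+1\le2k$ indices. Hence $\sum_j1/r_j\le N/a_0+2\sum_i|a-b_i|^{-1}$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thmstab}
Assume \eqref{F0} and let $0<\vartheta<1$. For all $a\in[0,a_0]$ outside a set of measure at most $\vartheta a_0$, the zeros of $F_0+a$ are simple and
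\[
\mathcal A(F_0+a)\le\frac{66N}{\vartheta a_0}\ln\frac{9N}{\vartheta}.
\]
\end{theorem}
\begin{proof}
Remove from $[0,a_0]$ the intervals $|a-\operatorname{Re}b_i|<\vartheta a_0/(8N)$, whose total length is at most $\vartheta a_0/2$. On the remaining set each function $|a-b_i|^{-1}$ has integral at most $2\ln(9N/\vartheta)$. By Markov's inequality, their sum is at most $8N\ln(9N/\vartheta)/(\vartheta a_0)$ outside a further set of measure $\vartheta a_0/2$. Now apply Lemma \ref{lem-koebe} and use $\ln9>2$.
\end{proof}

\begin{remark}
For the backward Euler and L1 schemes on any time grid, $B_0$ is lower triangular with positive diagonal and nonpositive off-diagonal entries. So \eqref{transfer} is nonnegative on $\Sigma$ whenever $q\ge0$. For any scheme with this property, Theorem \ref{thmstab} applies to $F_0=S/z+\beta(\alpha_0+z)$ with $\alpha_0\ge0$, $a_0=\min_\Sigma F_0$ and $\alpha=\alpha_0+a/\beta$. The worst-case amplification of data noise is then at least $1/(2a_0)$, and solver errors are amplified only $O(N\ln N)$ times more. When the bordered time matrix of \cite{JLW} is diagonalizable, \eqref{solver} is the source component of their solver. The theorem also holds when it is not, as happens for every $\alpha,\beta$ if $q$ vanishes at the first two time levels.
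\end{remark}

\section{Convergence analysis and comparison with arbitrary algorithms}
We now show that the numbers $\rho_n(\Psi_q)$ govern both the rational QBVM and every competing algorithm.

\begin{lemma}\label{lem-basic}
Let $h\ge h_0>0$ on $\Sigma$ and $c_0=\frac12\min\{1,h_0\}$. Let $\varepsilon>0$, and let $S\in\mathcal R_n$ satisfy $\|h-S\|_*\le c_0\varepsilon$. With $y=\varepsilon^{2/p}z$ we have on $\Sigma$
\begin{equation}\label{basic}
S+y^m\ge c_0(1+y^m),\qquad |S+y^m-h|\le2y^{p/2}(1+y^m).
\end{equation}
Consequently $\rho_{n+m}(1/h)\le 2\rho_n(h)/(c_0^2h_0)$.
\end{lemma}
\begin{proof}
Since $m\ge p/2$, we have $|S-h|\le c_0y^{p/2}\le c_0(1+y^m)$. Also $h+y^m\ge2c_0(1+y^m)$ and $y^m\le y^{p/2}(1+y^m)$. These inequalities give \eqref{basic}. It follows that $\|1/h-1/(S+y^m)\|_*\le2\varepsilon/(c_0h_0)$, and we may let $\varepsilon$ decrease to $\rho_n(h)/c_0$.
\end{proof}

From now on $c_0=\frac12\min\{1,\psi_0\}$.

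\begin{theorem}\label{thmconv}
Assume \eqref{prior} and $q\ge q_0$. Let $\varepsilon\ge\delta^{p/(p+2)}$, and let $S\in\mathcal R_n$ satisfy $\|\Psi_q-S\|_*\le c_0\varepsilon$. Choose
\[
\beta=\varepsilon^{2m/p},\qquad 0\le\alpha\beta\le a_0:=c_0\min\{\varepsilon,\varepsilon^{2/p}\},
\]
and put $N=n+m$. Then
\begin{enumerate}
\item[(1)] the solution of \eqref{method} satisfies $\|f^\delta-f\|\le C_0\varepsilon$, where $C_0$ depends only on $\gamma,p,\lambda_*,q_0$;
\item[(2)] for all but finitely many $\alpha$, it is given by \eqref{solver} at cost at most $N$;
\item[(3)] for at least half of the admissible $\alpha$, in the sense of Lebesgue measure, solves with
$\mathrm{tol}\le\min\{\varepsilon^2,\varepsilon^{1+2/p}\}/(N\ln 18N)$ change $f^\delta$ by at most $C\varepsilon\|g_\delta\|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $a=\alpha\beta$ and $y=\varepsilon^{2/p}z$, so that $zF=S+y^m+az$. By \eqref{psi0} and \eqref{basic},
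\begin{equation}\label{Flow}
F_0(z):=F(z)-a\ge c_0\varepsilon^{2/p}\,\frac{1+y^m}{y}\ge c_0\varepsilon^{2/p},\qquad z\in\Sigma.
\end{equation}
Hence the propagated noise satisfies $\|F(A)^{-1}(g_\delta-g)\|\le\delta\varepsilon^{-2/p}/c_0\le\varepsilon/c_0$.

If $p\le2$, then $az\le y\le y^{p/2}(1+y^m)$. If $p>2$, then $az\le\varepsilon z\le\lambda_*^{1-p/2}y^{p/2}$. In both cases \eqref{basic} gives
\[
\Bigl|1-\frac{\Psi_q(z)}{zF(z)}\Bigr|=\frac{|S+y^m-\Psi_q+az|}{zF(z)}\le Cy^{p/2}=C\varepsilon z^{p/2}.
\]
The spectral theorem and \eqref{prior} now give $\|F(A)^{-1}g-f\|\le C\varepsilon$, which proves (1). Since $m\ge2$, \eqref{Flow} implies \eqref{F0}. Parts (2) and (3) follow from Lemma \ref{lem-koebe} and from Theorem \ref{thmstab} with $\vartheta=1/2$.
\end{proof}

For the converse, we first show that arbitrary queries gain nothing over rational functions of $A$ applied to the data.

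\begin{lemma}\label{lem-oracle}
Consider an algorithm of cost at most $N$ and error $\mathcal E$. Let $x_1,\dots,x_J\in\Sigma$. There is $r\in\mathcal R_N$, finite at these points, such that
\begin{equation}\label{nodes}
\Bigl|\frac{r(x_i)}{x_i}-\frac1{\Psi_q(x_i)}\Bigr|\le\frac{\sqrt J\,\mathcal E}{\psi_0}\,x_i^{p/2},\qquad i=1,\dots,J.
\end{equation}
\end{lemma}
\begin{proof}
Let $A_0=\operatorname{diag}(x_i)$, $f_0=J^{-1/2}(x_i^{-p/2})_i$ and $g_0=A_0^{-1}\Psi_q(A_0)f_0$. Work in $\IR^J\oplus\IR^{N+1}$, and let $\bm e_1,\dots,\bm e_{N+1}$ be the standard basis of the second summand. Run the algorithm with
\[
g_\delta=(g_0,0),\qquad A=U(A_0\oplus\lambda_*I)U^\T,
\]
where $U$ is orthogonal and fixes $g_\delta$. These are exact data for the admissible source $f=U(f_0,0)$. We start with $U=I$ and modify $U$ during the run.

Let $\mathcal W$ be the span of $g_\delta$ and of the real and imaginary parts of all vectors submitted or returned so far. Let $k$ be the cost so far and $j$ the number of real vectors submitted. We maintain the inclusion
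\begin{equation}\label{inv}
U^\T\mathcal W\subset\{P(A_0)Q(A_0)^{-1}g_0:\ P\text{ real},\ \deg P\le k\}\oplus\operatorname{span}\{\bm e_1,\dots,\bm e_j\},
\end{equation}
where $Q$ is a real polynomial of degree at most $k$ with no zero among the $x_i$. Initially $Q=1$.

When a real vector $v$ is submitted, let $v^\perp$ be its component orthogonal to $\mathcal W$. By \eqref{inv}, $U\bm e_{j+1}$ is also orthogonal to $\mathcal W$. So there is an orthogonal map $O$ that fixes $\mathcal W$ pointwise and for which $v^\perp$ is a multiple of $OU\bm e_{j+1}$. Replace $U$ by $OU$. Earlier answers remain correct: the spectrum is unchanged, and every returned vector expresses a relation $Aw=w'$ with $w,w'$ in the complexification of $\mathcal W$. Now \eqref{inv} holds with $v$ included and $j$ increased by one. A complex vector is treated as two real ones.

The answer to the query preserves \eqref{inv}, with $k$ increased by its cost. For a real solve we multiply $Q$ by $z-\zeta$, and for a nonreal solve by $(z-\zeta)(z-\bar\zeta)$. For a product or an error message we leave $Q$ unchanged.

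Finally, treat the output $\tilde f$ as one more submitted vector. At most $N+1$ real vectors have then been submitted. The first component of $U^\T\tilde f$ is $r(A_0)g_0$ for some $r=P/Q\in\mathcal R_N$. Therefore $\|r(A_0)g_0-f_0\|\le\|\tilde f-f\|\le\mathcal E$. Reading this inequality in each coordinate and using \eqref{psi0} gives \eqref{nodes}.
\end{proof}

The function $r$ may have poles between the points $x_i$, so counting its sign changes would lose a factor two. We count crossings of a threshold instead.

\begin{lemma}\label{lem-count}
Let $P,Q$ be coprime real polynomials of degree at most $k$, and let $b>0$. If $P^2-bz^pQ^2$ does not vanish identically, then it has at most $2k+p+1$ positive zeros.
\end{lemma}
\begin{proof}
This is clear for integer $p$. Otherwise apply the argument principle in $\IC\setminus(-\infty,0]$. On each side of the negative axis, the function is nonzero and lies in the cone generated by $1$ and $-e^{\pm i\pi p}$. This cone has opening less than $\pi$. At $0$ and $\infty$ the function is asymptotic to nonzero multiples of $z^{k_0}$ and $z^{k_1}$, where $k_0\ge0$ and $k_1\le2k+p$. So it has at most $k_1-k_0+1$ zeros in the slit plane.
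\end{proof}

\begin{theorem}\label{thmlow}
Let $q\in C[0,1]$ with $q_0\le q\le M$. If an algorithm in the model of Section \ref{model} has cost at most $N$ and error $\mathcal E$, then
\begin{equation}\label{low}
\rho_{N+2m+1}(\Psi_q)\le C\sqrt{N+1}\;\mathcal E,
\end{equation}
where $C$ depends only on $\gamma,p,\lambda_*,q_0,M$. Consequently, a rational QBVM with at most $N+3m+1$ independent solves has error at most $C\bigl(\sqrt{N+1}\,\mathcal E+\delta^{p/(p+2)}\bigr)$.
\end{theorem}
\begin{proof}
Let $h=1/\Psi_q$ and $n=N+m+1$. By Lemma \ref{lem-basic}, it suffices for \eqref{low} to prove $\rho_n(h)\le C\sqrt{N+1}\,\mathcal E$. We may assume $\rho_n(h)>0$.

Let $\varrho$ be the error of best approximation of $h$ from $\mathcal R_n$ on $[\lambda_*,X]$ with weight $z^{-p/2}$. We can choose $X$ so that $\varrho\ge\rho_n(h)/2$. Indeed, otherwise we could normalize the numerators and denominators of the best approximants jointly and let $X\to\infty$ along a subsequence. The limit $(P,Q)\ne(0,0)$ would satisfy $|hQ-P|\le\frac12\rho_n(h)z^{p/2}|Q|$ on $\Sigma$, contrary to the definition of $\rho_n(h)$.

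Let $R$ be the best approximant on $[\lambda_*,X]$, of exact degree $n'\le n$. By the alternation theorem \cite[Ch.~II]{Ach}, $z^{-p/2}(h-R)$ takes the values $\pm\varrho$ alternately at $n+n'+2$ points. Insert a zero of $h-R$ between each two consecutive ones. This gives $J=2(n+n')+3\le4n+3$ points. Take $r$ from Lemma \ref{lem-oracle} for these points, and write $r/z-R=P/Q$ in lowest terms. Its degree is at most $N+1+n'$.

Suppose that $\sqrt J\,\mathcal E/\psi_0<\varrho/2$. Then $z^{-p/2}|P/Q|$ exceeds $\varrho/2$ at the alternation points and is less than $\varrho/2$ at the inserted points. So $P^2-(\varrho/2)^2z^pQ^2$ has at least $J-1$ positive zeros. Lemma \ref{lem-count} gives
\[
2(n+n'+1)\le2(N+1+n')+p+1,
\]
that is, $2m+1\le p$. This contradicts $m\ge p/2$. Hence $\rho_n(h)\le4\sqrt{4n+3}\,\mathcal E/\psi_0$. The last assertion follows from \eqref{low} and Theorem \ref{thmconv}.
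\end{proof}

\section{Rational approximation of the forward map}
In this section $q$ is real but need not be positive. We write
\[
\ell_n(q)=\ln\frac1{\rho_n(\Psi_q)},\qquad\text{and note that}\qquad\frac1{\Theta_s}=2\pi d_\gamma\Bigl(\frac s\gamma+\frac p2\Bigr).
\]
For noninteger $s$, $C^s[0,1]$ is the usual H\"older space. All these spaces are normed so that $\|1\|_{C^s}=1$.

\subsection{Upper bounds}
\begin{lemma}\label{lem-sector}
Let $q\in C^s[0,1]$ and $0<d<d_\gamma$. Let $\sigma=0$ if $s=0$, and $0<\sigma<s/\gamma$ otherwise. Then $\Psi_q(z)=P(1/z)+h(z)$, where $P$ is a real polynomial of degree at most $\sigma$ and
\[
|h(z)|\le C\|q\|_{C^s}|z|^{-\sigma},\qquad |\arg z|\le d.
\]
\end{lemma}
\begin{proof}
For $b=\gamma$ the first term of \eqref{asym} vanishes. Thus $|K(y)|\le C\min\{|y|,|y|^{-1}\}$ in the sector, which settles the case $s=0$ with $P=0$.

Let $s>0$. For a monomial $q=t^j$, the claim follows from $\Psi_{t^j}(z)=1-j!E_{\gamma,j+1}(-z)$ and \eqref{asym}. After subtracting a Taylor polynomial at the final time, we may therefore assume $|q(1-t)|\le C\|q\|_{C^s}t^s$. By \eqref{asym}, there are real $a_k$ such that
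\[
\Bigl|K(y)-\sum_{1\le k\le\sigma}a_ky^{-k}\Bigr|\le C|y|^{-\sigma},\qquad|\arg y|\le d.
\]
For $|y|\le1$ this bound is trivial. Insert it into \eqref{Psi}. All the resulting integrals converge, because $\gamma\sigma<s$.
\end{proof}

Fix $0<\eta<d<d_\gamma$, write $w=\lambda_*/2-z$, and define
\[
\mathcal G=\{z:\ |\arg w|<\pi-\eta\},\qquad \mathcal C=\{\lambda_*/4+te^{\pm id}:\ t\ge0\}.
\]
The complement of $\mathcal G$ is a thin sector that contains $\Sigma$ in its interior. On $\mathcal C$ we have $|\arg w|\le\pi-d$ and $|w|\asymp|z|\asymp1+t$. The closed region to the right of $\mathcal C$ contains the thin sector and lies in $\{z\neq0:|\arg z|\le d\}$.

Let $E^2(\mathcal G)$ be the Hardy--Smirnov space with the norm of $L^2(\partial\mathcal G,|dz|)$. It is the unitary image of the Hardy space of the disc under $u\mapsto(u\circ\phi)\sqrt{\phi'}$, where $\phi$ maps $\mathcal G$ conformally onto the disc. For $\kappa\ge0$ define
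\[
T_\kappa:E^2(\mathcal G)\to L^2(\mathcal C,|dz|),\qquad T_\kappa u=|w|^{-\kappa}u|_{\mathcal C}.
\]
For $z\in\mathcal C$ and $z'\in\partial\mathcal G$ we have $|w-w'|\ge c(|w|+|w'|)$. So $T_\kappa$ is bounded, by Cauchy's formula and Hilbert's inequality. We denote singular values by $\nu_0\ge\nu_1\ge\cdots$.

\begin{lemma}\label{lem-width}
For $\kappa>0$, we have $\ln(1/\nu_n(T_\kappa))\ge(1-o(1))\sqrt{2\pi(d-\eta)\kappa n}$ as $n\to\infty$.
\end{lemma}
\begin{proof}
Let $\mu=\pi/(2\pi-2\eta)$ and $\vartheta=\mu(\pi-d)\in(0,\pi/2)$. The function
\[
k(x)=\frac12\ln\frac{\cosh\mu x+\cos\vartheta}{\cosh\mu x-\cos\vartheta}
\]
is positive, even, of bounded variation and exponentially decaying. Its integral vanishes at $\vartheta=\pi/2$ and has derivative $-\pi/\mu$ with respect to $\vartheta$. Hence $\int_\IR k=\frac\pi\mu(\frac\pi2-\vartheta)=\pi(d-\eta)$.

For a large parameter $L$, consider the density
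\[
\omega_L(t)=\frac{L-\kappa t}{\pi(d-\eta)}\quad\text{on }[-\sqrt L,\,L/\kappa],\qquad\omega_L=0\quad\text{elsewhere}.
\]
Let $n_L$ be the integer part of its mass $(L+\kappa\sqrt L)^2/(2\pi(d-\eta)\kappa)$. Define $t_1,\dots,t_{n_L}$ by $\int_{-\infty}^{t_j}\omega_L=j$, and put
\[
B(z)=\prod_{j=1}^{n_L}\frac{w^\mu-e^{\mu t_j}}{w^\mu+e^{\mu t_j}}.
\]
This is a Blaschke product of degree $n_L$ on $\mathcal G$. For $z\in\mathcal C$ and $x=\ln|w|$,
\[
-\ln|B(z)|\ge\sum_jk(x-t_j)\ge\int_\IR k(x-t)\,\omega_L(t)\,dt-C\ge L-\kappa x-C.
\]
The first inequality uses $|\arg w|\le\pi-d$. The second holds because the counting function of the $t_j$ differs from the primitive of $\omega_L$ by at most one. For the third, the convolution of $k$ with the untruncated linear density equals $L-\kappa x$. Dropping the part $t>L/\kappa$ increases the integral. The part $t<-\sqrt L$ contributes $O(Le^{-\mu\sqrt L})$, since $x$ is bounded below.

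Thus $|w|^{-\kappa}|B|\le Ce^{-L}$ on $\mathcal C$. The subspace $BE^2(\mathcal G)$ has codimension $n_L$, and for $u=Bv$ we have $\|T_\kappa u\|\le Ce^{-L}\|T_0v\|\le Ce^{-L}\|u\|$. Hence $\nu_{n_L}(T_\kappa)\le Ce^{-L}$, which proves the lemma.
\end{proof}

We also need the theorem of Adamyan, Arov and Krein (AAK) \cite{AAK}, \cite[Ch.~4]{Pel}. Let $\varphi$ be continuous on the unit circle. Consider the functions of the form $G_1+G_2$, where $G_1$ is bounded and holomorphic in the disc and $G_2$ is rational with at most $n$ poles, all in the disc. The $L^\infty$ distance from $\varphi$ to these functions equals the singular value $\nu_n$ of the Hankel operator of $\varphi$, and it is attained by a unique function.

\begin{theorem}\label{thmupper}
Let $s\ge0$. As $n\to\infty$, uniformly for $q$ in bounded subsets of $C^s[0,1]$,
\begin{align}
\ell_n(q)&\ge(1-o(1))\sqrt{n/\Theta_s},\label{up1}\\
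\sum_{k<n}\ell_k(q)&\ge(1-o(1))\,\tfrac23\sqrt{2/\Theta_s}\;n^{3/2}.\label{up2}
\end{align}
\end{theorem}
\begin{proof}
Take $\sigma$ and $h$ from Lemma \ref{lem-sector}. Choose a noninteger $r\in(0,p/2)$, and put
\[
j=\lceil r\rceil,\qquad b=j-r\in(0,1),\qquad\kappa=\sigma+r,\qquad\tilde h=z^{-j}h,\qquad\varphi=w^b\tilde h .
\]
Then $|\varphi|\le C|z|^{-\kappa}$ in the closed region between $\partial\mathcal G$ and $\mathcal C$. In particular $\varphi$ is continuous on $\partial\mathcal G\cup\{\infty\}$. Consider the bilinear form
\begin{equation}\label{hankel}
\mathcal H(u,v)=\int_{\partial\mathcal G}\varphi uv\,dz=\int_{\mathcal C}\varphi uv\,dz,\qquad u,v\in E^2(\mathcal G),
\end{equation}
with matching orientations. The second equality is Cauchy's theorem when $u,v$ are images of polynomials, and it extends by density. Transplanted to the disc, $\mathcal H$ is the Hankel form with symbol $\varphi\circ\phi^{-1}$.

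By the AAK theorem, there is a function $G$, meromorphic in $\mathcal G$ with at most $n$ poles and bounded away from them, such that $|\varphi-G|\le\nu_n(\mathcal H)$ almost everywhere on $\partial\mathcal G$. Uniqueness gives $G(\bar z)=\overline{G(z)}$. So the sum $R$ of the principal parts of $w^{-b}G$ belongs to $\mathcal R_n$.

The function $w^{-b}G-R$ is holomorphic and $O(|w|^{-b})$ in $\mathcal G$. Its Cauchy integral over $\partial\mathcal G$ therefore vanishes on $\Sigma$. The function $\tilde h-R$ is holomorphic in the thin sector and decays at infinity, so its Cauchy integral reproduces it. For $x\in\Sigma$ we obtain
\[
|\tilde h(x)-R(x)|=\frac1{2\pi}\Bigl|\int_{\partial\mathcal G}\frac{w^{-b}(\varphi-G)}{z-x}\,dz\Bigr|
\le C\nu_n(\mathcal H)\int_0^\infty\frac{t^{-b}\,dt}{t+x}\le C\nu_n(\mathcal H)\,x^{-b}.
\]
Multiply by $x^j$ and use $j-b<p/2$. With $n_0=j+\lfloor\sigma\rfloor$, this gives
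\begin{equation}\label{rhonu}
\rho_{n+n_0}(\Psi_q)\le C\nu_n(\mathcal H).
\end{equation}

The function $|w|^\kappa\varphi$ is bounded on $\mathcal C$, and \eqref{hankel} has the two factorizations
\[
\mathcal H(u,v)=\int_{\mathcal C}|w|^\kappa\varphi\,(T_\kappa u)(T_0v)\,dz=\int_{\mathcal C}|w|^\kappa\varphi\,(T_{\kappa/2}u)(T_{\kappa/2}v)\,dz .
\]
The first gives $\nu_n(\mathcal H)\le C\nu_n(T_\kappa)$. To the second we apply Horn's inequality $\prod_{k<n}\nu_k(XY)\le\prod_{k<n}\nu_k(X)\nu_k(Y)$ \cite[Ch.~II]{GK}, which gives $\prod_{k<n}\nu_k(\mathcal H)\le C^n\prod_{k<n}\nu_k(T_{\kappa/2})^2$. By Lemma \ref{lem-width} and \eqref{rhonu}, both \eqref{up1} and \eqref{up2} hold with $2\pi(d-\eta)\kappa$ in place of $1/\Theta_s$. Finally let $\eta\to0$, $d\to d_\gamma$, $\sigma\to s/\gamma$ and $r\to p/2$.
\end{proof}

\subsection{Lower bounds}
We now construct a small time factor whose forward map oscillates as often as \eqref{up1} allows. We prescribe the oscillation first and then invert \eqref{mellin}.

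\begin{lemma}\label{lem-hard}
Let $s\ge0$ and $0<\Theta<\Theta_s$. There is $c>0$ such that, for every large $L$, some real function $q_L$ satisfies
\[
\|q_L\|_{C^s[0,1]}+\|q_L\|_{H^{s+1/2}(0,1)}\le e^{-cL},\qquad \rho_n(\Psi_{q_L})\ge3e^{-L}\quad\text{for all }n\le\Theta L^2 .
\]
\end{lemma}
\begin{proof}
Choose $\sigma>s/\gamma$ with $\gamma\sigma\notin\mathbb Z$, and put $\kappa=\sigma+p/2$. Choose $0<\eta<1/(2+\kappa)$ and $W\ge3$. Taking $\sigma$ close to $s/\gamma$, $\eta$ small and $W$ large, we can ensure
\begin{equation}\label{choice}
\Theta':=\Bigl(1-\frac2W\Bigr)\frac{(1-2\eta-\kappa\eta)^2}{2\pi d_\gamma\kappa}>\Theta.
\end{equation}
Let $x_l$ run through the multiples of $W$ in $[\eta L,(1-2\eta)L/\kappa]$, and define
\[
\xi_l=\frac{(1-2\eta)L-\kappa x_l}{d_\gamma},\qquad
Y(x)=e^{-(1-\eta)L+px/2}\sum_le^{-(x-x_l)^2}\cos\xi_l(x-x_l).
\]
The Fourier transform $\widehat Y(\xi)=\int Y(x)e^{-i\xi x}dx$ is entire. For real $\xi$ and for $\tau$ in a bounded real interval,
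\begin{equation}\label{Yhat}
|\widehat Y(\xi+i\tau)|\le Ce^{-(1-\eta)L}\sum_le^{(p/2+\tau)x_l}e^{-(|\xi|-\xi_l)^2/4}.
\end{equation}
The poles of $\mathcal M$ are simple and lie among the points $ik/\gamma$, $k=1,2,\dots$. Away from them, Stirling's formula gives $|\mathcal M(\xi+i\tau)|\le C(1+|\xi|)^Ce^{d_\gamma|\xi|}$. Hence, on any fixed horizontal line without poles and for each fixed $j$,
\begin{equation}\label{line}
\int_\IR(1+|\xi|)^j\,|(\mathcal M\widehat Y)(\xi+i\tau)|\,d\xi\le CL^Ce^{-\eta L}\max_le^{(\tau-\sigma)x_l}.
\end{equation}
Define the bounded real function
\[
\theta(t)=\frac1{2\pi}\int_\IR\mathcal M(\xi)\widehat Y(\xi)\,t^{-i\gamma\xi}\,d\xi\quad(t>0),\qquad\text{and put}\qquad q_L(t)=\theta(1-t).
\]
By \eqref{mellin} and Fubini's theorem, $\int_0^\infty K(zt^\gamma)\theta(t)\,dt/t=Y(\ln z)$ for $z>0$.

\emph{Smallness.} Move the line of integration to $\operatorname{Im}\xi=\sigma$. The residues form a polynomial in $t$ of degree less than $\gamma\sigma$. By \eqref{Yhat} and $\kappa x_l\le(1-2\eta)L$, its coefficients are $O(Le^{-\eta L})$. By \eqref{line}, the remaining integral $\theta_1$ satisfies
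\[
|\theta_1^{(j)}(t)|\le CL^Ce^{-\eta L}\,t^{\gamma\sigma-j},\qquad t>0,\quad 0\le j\le s+2.
\]
Apply a smooth dyadic partition of unity. By scaling, the piece of $\theta_1$ supported where $t\asymp2^{-k}$ has $C^s$ and $H^{s+1/2}$ norms at most $CL^Ce^{-\eta L}2^{-k(\gamma\sigma-s)}$. Summing over $k\ge0$ proves the first claim with $c=\eta/2$.

\emph{The forward map.} Move the line to $\operatorname{Im}\xi=-1/\eta$ instead. No pole is crossed. Since $x_l\ge\eta L$, \eqref{line} gives $|\theta(t)|\le e^{-L}$ for $t\ge1$ and large $L$. As $K\ge0$ and $\int_0^\infty K(zt^\gamma)\,dt/t=1$, we conclude that
\begin{equation}\label{close}
|\Psi_{q_L}(z)-Y(\ln z)|\le e^{-L},\qquad z>0.
\end{equation}

\emph{Oscillation.} Consider the points $x$ with $|x-x_l|\le W/2-1$ and $\xi_l(x-x_l)\in\pi\mathbb Z$. At such a point, the $l$-th term of the sum in $Y$ has modulus at least $e^{-(W/2-1)^2}$. The other terms total at most $3e^{-(W/2+1)^2}$, which is less than half of that. By \eqref{close}, for large $L$,
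\[
|\Psi_{q_L}(z)|\ge3e^{-L}z^{p/2}\qquad\text{at }z=e^x,
\]
and the signs alternate along the points belonging to each $l$. Any real rational $S$ with $\|\Psi_{q_L}-S\|_*<3e^{-L}$ is continuous on $\Sigma$ and has the same signs. So its number of zeros is at least
\[
\sum_l\Bigl(\frac{(W-2)\xi_l}{\pi}-2\Bigr)=\Theta'L^2+O(L)>\Theta L^2.
\]
This proves the second claim.
\end{proof}

For $s>0$, we call a Gaussian process on $[0,1]$ \emph{of smoothness $s$} if its paths lie almost surely in $C^{s'}[0,1]$ for every $s'<s$, and if $H^{s+1/2}(0,1)$ embeds continuously in its Cameron--Martin space. The standard example is a Mat\'ern process with a smooth mean and spectral density proportional to $(1+\xi^2)^{-s-1/2}$. For $s=1/2$ this is the Ornstein--Uhlenbeck process.

\begin{theorem}\label{thmgauss}
If $q$ is a Gaussian process of smoothness $s>0$, then almost surely $\ell_n(q)=(1+o(1))\sqrt{2n/\Theta_s}$.
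\end{theorem}
\begin{proof}
Fix $\Theta<\Theta_s$. For a large integer $L$, take $q_L$ from Lemma \ref{lem-hard} and put $n=\lfloor\Theta L^2/2\rfloor$. Let $b_L\le Ce^{-cL}$ be the Cameron--Martin norm of $q_L$. We can write $q=\tilde q+Zq_L/b_L$, where $Z$ is standard normal and independent of $\tilde q$ \cite{Bog}.

The event $\{\rho_n(\Psi_q)\le e^{-L}\}$ is measurable, since $\rho_n(\Psi_q)$ is continuous in $q\in C[0,1]$. Fix $\tilde q$, and suppose that the event occurs for two values $Z$ and $Z'$. By \eqref{subadd},
\[
\frac{|Z-Z'|}{b_L}\,3e^{-L}\le\frac{|Z-Z'|}{b_L}\,\rho_{2n}(\Psi_{q_L})\le2e^{-L}.
\]
So these values of $Z$ lie in an interval of length $b_L$, and the event has probability at most $Ce^{-cL}$. The Borel--Cantelli lemma and the monotonicity of $\ell_n$ give, after letting $\Theta\to\Theta_s$ along a sequence,
\begin{equation}\label{aslow}
\ell_n(q)\le(1+o(1))\sqrt{2n/\Theta_s}\qquad\text{almost surely}.
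\end{equation}

Almost surely, \eqref{up2} holds with $\Theta_{s'}$ for every $s'<s$, and hence with $\Theta_s$. Fix $0<\tau<1$, and use \eqref{aslow} for the terms with $k<\tau n$. This gives
\[
(1-\tau)n\,\ell_n(q)\ge\sum_{\tau n\le k<n}\ell_k(q)\ge\tfrac23\sqrt{2/\Theta_s}\,\bigl(1-\tau^{3/2}-o(1)\bigr)n^{3/2}.
\]
Letting $n\to\infty$ and then $\tau\to1$ yields the reverse of \eqref{aslow}.
\end{proof}

\section{The minimal number of shifted solves}
Let $q\ge q_0>0$, and fix any constant $C_*\ge C_0$, with $C_0$ as in Theorem \ref{thmconv}. Let $N_{\rm opt}(\delta;q)$ be the least cost of an algorithm in the model of Section \ref{model} whose error is at most $C_*\delta^{p/(p+2)}$. Let
\[
N_{\rm Q}(\delta;q)=m+\min\{n:\ \rho_n(\Psi_q)<c_0e^{-L}\}.
\]
By Theorem \ref{thmconv}, the rational QBVM reaches this error with at most $N_{\rm Q}$ independent solves. In particular $N_{\rm opt}\le N_{\rm Q}$.

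\begin{theorem}\label{main}
Let $0<\gamma\le1$, $p>0$ and $\lambda_*>0$. Let $L=\frac p{p+2}\ln\frac1\delta$, and let $\Theta_s$ be given by \eqref{Theta}. As $\delta\to0$, the following statements hold both for $N=N_{\rm opt}$ and for $N=N_{\rm Q}$.
\begin{enumerate}
\item[(1)] For $s\ge0$ and $M>q_0>0$,
\[
\sup\{N(\delta;q):\ q\ge q_0,\ \|q\|_{C^s}\le M\}=(\Theta_s+o(1))L^2 .
\]
\item[(2)] For every fixed positive $q\in C^s[0,1]$, $\ \liminf N(\delta;q)/L^2\le\frac12\Theta_s$.
\item[(3)] If $q$ is a Gaussian process of smoothness $s>0$, then almost surely on the event $\min q>0$,
\[
N(\delta;q)=(\tfrac12\Theta_s+o(1))L^2 .
\]
\item[(4)] If $\gamma=1$ and $q\equiv1$, then $N(\delta;q)=(1+o(1))L/\ln(1/H)$, where $H=1/9.289\ldots$ is Halphen's constant.
\end{enumerate}
In (2)--(4) we take $q_0=\min q$.
\end{theorem}
\begin{proof}
By \eqref{up1}, $N_{\rm Q}\le(\Theta_s+o(1))L^2$ uniformly over the class in (1). In particular $\sqrt{N_{\rm opt}+1}=O(L)$. So Theorem \ref{thmlow} gives, for small $\delta$ and uniformly over that class,
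\begin{equation}\label{sandwich}
\ell_{N_{\rm opt}+2m+1}(q)\ge L':=L-2\ln L .
\end{equation}
Taking $s=0$ shows that \eqref{sandwich} holds for every fixed positive continuous $q$.

\emph{Part (1).} Only the lower bound for $N_{\rm opt}$ remains. Let $\bar q$ be the constant $(q_0+M)/2$. It lies in $C^{s'}$ for every $s'$, and $\Theta_{s'}\to0$ as $s'\to\infty$. By \eqref{up1}, there is $n_1=o(L^2)$ with $\rho_{n_1}(\Psi_{\bar q})\le e^{-L'}$. Fix $\Theta<\Theta_s$ and put $q=\bar q+q_{L'}$, with $q_{L'}$ from Lemma \ref{lem-hard}. For small $\delta$, this $q$ belongs to the class. By \eqref{subadd},
\[
\rho_n(\Psi_q)\ge2e^{-L'}\qquad\text{for }n\le\Theta L'^2-n_1 .
\]
Comparison with \eqref{sandwich} gives $N_{\rm opt}(\delta;q)\ge(\Theta-o(1))L^2$. Now let $\Theta\to\Theta_s$.

\emph{Part (2).} By \eqref{up2}, $\limsup\ell_n(q)/\sqrt n\ge\sqrt{2/\Theta_s}$. So for any $0<b<\sqrt{2/\Theta_s}$, there are infinitely many $n$ such that $N_{\rm Q}\le n+m$ at $L=b\sqrt n$.

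\emph{Part (3).} Theorem \ref{thmgauss} gives the asymptotics of $N_{\rm Q}$ directly, and it gives the matching lower bound for $N_{\rm opt}$ through \eqref{sandwich}.

\emph{Part (4).} Here $\Psi_q=1-e^{-z}$. Gonchar and Rakhmanov \cite{GR} proved that the error of best uniform approximation of $e^{-z}$ from $\mathcal R_n$ on $[0,\infty)$ is $H^{n+o(n)}$. By translation, the same holds on $\Sigma$. Thus $\rho_n(\Psi_q)\le H^{n+o(n)}$.

Conversely, let $S\in\mathcal R_n$ and $\varrho=\|e^{-z}-S\|_*$. Put $j=\lceil n^{2/3}\rceil$ and $X=e^j$. For large $n$ and $z\in\Sigma$,
\[
\Bigl|\frac{S(z)}{1+(z/X)^j}-e^{-z}\Bigr|\le\varrho X^{p/2}+(z/X)^je^{-z}\le\varrho\,e^{o(n)}+e^{-(1-o(1))n^{4/3}}.
\]
The rational function on the left has degree at most $n+o(n)$, so $\varrho\ge H^{n+o(n)}$. Hence $\ell_n=(1+o(1))n\ln(1/H)$, and we conclude as in Part (3).
\end{proof}

\begin{remark}
Parts (1) and (2) show that no single $q$ is the worst one at all small noise levels. Part (3), applied with smoothness slightly larger than $s$, shows that the constant in (2) cannot be lowered.
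\end{remark}

\begin{remark}
With $\varepsilon=e^{-L}$ and $p\le2$, Theorem \ref{thmconv}(3) allows a solver tolerance of order $\delta/(L^2\ln L)$, which is the noise level up to logarithms. For $p>2$ the tolerance that we prove is of order $e^{-2L}/(L^2\ln L)$.
\end{remark}

\begin{remark}
The lower bounds concern algorithms that must work for every admissible $A$. They do not cover methods that exploit a known eigenbasis, such as the FFT on a rectangle. For methods of the form $r(A)g_\delta$ with $r$ independent of $A$, they hold already for Dirichlet Laplacians on intervals. Indeed, every $z\in\Sigma$ is the first eigenvalue of such an operator, so $\|r/z-1/\Psi_q\|_*\le\mathcal E/\psi_0$, and Lemma \ref{lem-basic} gives \eqref{low}.
\end{remark}

\section{Conclusions}
For inverse source problems with a self-adjoint spatial operator and a positive time factor, we have found the leading term of the number of black-box shifted solves that a deterministic algorithm needs for order-optimal recovery. It is an explicit multiple of $\ln^2(1/\delta)$ in the worst case over a H\"older class, and half that multiple for Gaussian time factors of the same smoothness. A quasi-boundary value method with a single parallel round attains both counts. Its free parameter controls the amplification of solver errors without any estimate of eigenvectors.

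The counts are asymptotic and do not include the scalar computation of the shifts and weights, and we report no numerical experiments. Efficient computation of these scalars, lower-order terms, randomized algorithms and non-self-adjoint operators remain to be studied.

{\small
\begin{thebibliography}{99}
\bibitem{Ach} N.~I. Achieser, \emph{Theory of Approximation}, Ungar, New York, 1956.
\bibitem{AAK} V.~M. Adamyan, D.~Z. Arov and M.~G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem, \emph{Math. USSR-Sb.} 15 (1971), 31--73.
\bibitem{Bog} V.~I. Bogachev, \emph{Gaussian Measures}, AMS, Providence, 1998.
\bibitem{Dav} E.~B. Davies, Approximate diagonalization, \emph{SIAM J. Matrix Anal. Appl.} 29 (2007), 1051--1064.
\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly and R.~A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
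\bibitem{EHN} H.~W. Engl, M.~Hanke and A.~Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, Dordrecht, 1996.
\bibitem{GK} I.~C. Gohberg and M.~G. Krein, \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, AMS, Providence, 1969.
\bibitem{GR} A.~A. Gonchar and E.~A. Rakhmanov, Equilibrium distributions and degree of rational approximation of analytic functions, \emph{Math. USSR-Sb.} 62 (1989), 305--348.
\bibitem{GKMR} R.~Gorenflo, A.~A. Kilbas, F.~Mainardi and S.~V. Rogosin, \emph{Mittag-Leffler Functions, Related Topics and Applications}, Springer, Berlin, 2014.
\bibitem{IS} A.~Ilyas and S.~Serra-Capizzano, Efficient Krylov solvers for inverse source problem in 2D space-time fractional diffusion equation, arXiv:2606.25520.
\bibitem{JLW} Y.~Jiang, J.~Liu and X.-S. Wang, A direct parallel-in-time quasi-boundary value method for inverse space-dependent source problems, arXiv:2201.02687.
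\bibitem{KNW} R.~Ke, M.~K. Ng and T.~Wei, Efficient preconditioning for time fractional diffusion inverse source problems, \emph{SIAM J. Matrix Anal. Appl.} 41 (2020), 1857--1888.
\bibitem{LS} J.~Lee and D.~Sheen, A parallel method for backward parabolic problems based on the Laplace transformation, \emph{SIAM J. Numer. Anal.} 44 (2006), 1466--1486.
\bibitem{Liu} J.~Liu, Fast parallel-in-time quasi-boundary value methods for backward heat conduction problems, arXiv:2107.06381.
\bibitem{MR} Y.~Maday and E.~M. R{\o}nquist, Parallelization in time through tensor-product space-time solvers, \emph{C. R. Math. Acad. Sci. Paris} 346 (2008), 113--118.
\bibitem{McL} W.~McLean, Numerical evaluation of Mittag-Leffler functions, arXiv:2208.03851.
\bibitem{Nem} A.~S. Nemirovsky, Information-based complexity of linear operator equations, \emph{J. Complexity} 8 (1992), 153--175.
\bibitem{New} D.~J. Newman, Rational approximation to $|x|$, \emph{Michigan Math. J.} 11 (1964), 11--14.
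\bibitem{Par} O.~G. Parfenov, Estimates of the singular numbers of the Carleson imbedding operator, \emph{Math. USSR-Sb.} 59 (1988), 497--514.
\bibitem{Pel} V.~V. Peller, \emph{Hankel Operators and Their Applications}, Springer, New York, 2003.
\bibitem{Pod} I.~Podlubny, \emph{Fractional Differential Equations}, Academic Press, San Diego, 1999.
\bibitem{Pro} V.~A. Prokhorov, Rational approximation of analytic functions, \emph{Russian Acad. Sci. Sb. Math.} 78 (1994), 139--164.
\bibitem{Rak} E.~A. Rakhmanov, The Gonchar--Stahl $\rho^2$-theorem and associated directions in the theory of rational approximations of analytic functions, \emph{Sb. Math.} 207 (2016), 1236--1266.
\bibitem{Sch} T.~Schmelzer, The `1/9'-problem for the $\varphi$-functions, arXiv:2609.14489.
\bibitem{SST} D.~Sheen, I.~H. Sloan and V.~Thom\'ee, A parallel method for time discretization of parabolic equations based on Laplace transformation and quadrature, \emph{IMA J. Numer. Anal.} 23 (2003), 269--299.
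\bibitem{Sma} S.~Smale, The fundamental theorem of algebra and complexity theory, \emph{Bull. Amer. Math. Soc. (N.S.)} 4 (1981), 1--36.
\bibitem{TNW} L.~N. Trefethen, Y.~Nakatsukasa and J.~A.~C. Weideman, Exponential node clustering at singularities for rational approximation, quadrature, and PDEs, \emph{Numer. Math.} 147 (2021), 227--254.
\bibitem{TWS} L.~N. Trefethen, J.~A.~C. Weideman and T.~Schmelzer, Talbot quadratures and rational approximations, \emph{BIT} 46 (2006), 653--670.
\bibitem{WW} T.~Wei and J.~Wang, A modified quasi-boundary value method for an inverse source problem of the time-fractional diffusion equation, \emph{Appl. Numer. Math.} 78 (2014), 95--111.
\bibitem{YFL} F.~Yang, C.-L. Fu and X.-X. Li, A quasi-boundary value regularization method for determining the heat source, \emph{Math. Methods Appl. Sci.} 37 (2014), 3026--3035.
\end{thebibliography}
}

\end{document}
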